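# Upper and Lower Bounds on the Latent Dimension of Equilibrium Aggregation

Claude

*Autonomous unpublished manuscript*

## Abstract

A network that acts on a set pools its elements into one vector, and the length of that vector limits what it can express. For sum pooling of $n$ scalars, universal approximation needs latent dimension exactly $n$. Equilibrium aggregation instead pools by minimizing a sum of learned potentials, and Bartunov, Fuchs and Lillicrap (2022) left open whether it can be universal with a smaller latent space. We show that it can, even with strongly convex potentials: dimension $\lfloor(12n+17)/13\rfloor$ suffices. We also show that no more than a factor of two can be saved if the potential is convex or the minimizer is unique. For $n$ points in $\mathbb R^d$, the optimal dimension for convex potentials lies between $d\lfloor n/2\rfloor+1$ and $nd+3$. The lower bound is exact for $n=2$, and the upper bound is asymptotically exact along $d=2^j+1$.

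## 1 Introduction

A pooling operator turns an unordered collection into a single vector. It is the step that makes models of point clouds and graph neighborhoods invariant to the order of their inputs. The length of the pooled vector is the *latent dimension*, and a basic question about any pooling operator is how large this must be for universal approximation.

For sum pooling of $n$ scalars, the answer is $n$ (Zaheer et al., 2017; Wagstaff et al., 2022). Bartunov et al. (2022) introduced a more flexible operator, *equilibrium aggregation*,
$$X\mapsto \arg\min_{y\in\mathbb R^N}\sum_{x\in X}F(x,y),$$
where the potential $F$ is learned. Convex potentials already produce sums, maxima and medians. Bartunov et al. proved that $N=n$ suffices for scalars, and left open whether a smaller $N$ does (their §3.2).

We answer this question and determine the optimal latent dimension up to a factor of about two, for elements of every dimension.

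**Three readings of the minimization.** The answer depends on what is required of the minimizer. If it need not be unique, one latent coordinate suffices, because a wild potential can encode the whole input in its choice of minimizer (Proposition 4). The substantive cases are potentials with a unique minimizer, for which pooling is a continuous map, and convex potentials, for which every stationary point is a minimizer. Table 1 summarizes the convex case.

| | Previous upper bound | New upper bound | New lower bound |
|---|---|---|---|
| *Scalars* | $n$ | $\lfloor(12n+17)/13\rfloor$ | $\lfloor n/2\rfloor+1$ |
| *Points in $\mathbb R^d$* | $2nd+1$ | $nd+3$ | $d\lfloor n/2\rfloor+1$ |
| *$d=2^j+1$, with $n,j\to\infty$* | $2nd+1$ | $nd+3$ | $(1-o(1))\,nd$ |

Table 1: Latent dimension of universal convex equilibrium aggregation.

**Literature on pooling and elicitation.** The previous upper bounds come from simulating sum pooling; for the bound $2nd+1$, see Amir et al. (2023). Wagstaff et al. (2022) proved their lower bound for sums using the Borsuk–Ulam theorem. Syed et al. (2026) gave lower bounds for sums of vector-valued elements and for Janossy pooling, which sums over tuples (Murphy et al., 2019). These results concern fixed additive features, and we know of no earlier lower bound for equilibrium aggregation.

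Minimizers of summed losses are also studied in property elicitation. From there we use the convexity of level sets (Osband, 1985). We also use the technique of forcing an affine piece into a level set and choosing a target that varies on it (Ramaswamy and Agarwal, 2016; Finocchiaro et al., 2021). In those works the piece is found by linear algebra in a convex set of distributions. Multisets of a fixed size do not form such a set, so we find it topologically.

**Contributions.** We first prove a linear lower bound (Theorem 6) and extend it to potentials with interactions (Theorem 7). We then show that a convex potential can hold a weighted vote among the elements at the cost of one coordinate (Theorem 9). One voting scheme gives the bound $nd+3$ (Theorem 11), which Theorem 12 matches asymptotically. A second scheme goes below $n$ for scalars and settles the question of Bartunov et al. (Theorem 14).

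## 2 Setting

Let $\Omega=[0,1]^d$, and let $\mathcal X_n$ be the space of multisets of $n\ge2$ points of $\Omega$. We write $+$ for union of multisets and always count points with multiplicity. The distance $\operatorname{dist}(X,X')$ is the minimum, over matchings, of the largest sup-norm distance between matched points. It makes $\mathcal X_n$ compact.

### 2.1 Equilibrium aggregation

**Definition 1 (Potential, model).** Given a continuous $F:\Omega\times\mathbb R^N\to\mathbb R$, set
$$E_X(y)=\sum_{x\in X}F(x,y),\qquad \Gamma(X)=\arg\min_y E_X(y).$$
We call $F$ a *potential* if the sets $\Gamma(X)$, $X\in\mathcal X_n$, are nonempty and uniformly bounded. A *model* is a potential together with a continuous decoder $\rho:\mathbb R^N\to\mathbb R$. Its *error* on $f:\mathcal X_n\to\mathbb R$ is
$$\sup_X\ \sup_{y\in\Gamma(X)}|\rho(y)-f(X)|.$$

Bartunov et al. also add a regularizer to the energy $E_X$. For fixed $n$, it can be absorbed into $F$.

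A potential is *convex* if each $F(x,\cdot)$ is convex. It is *single-valued* if each $\Gamma(X)$ is a single point $y(X)$. In that case $y(\cdot)$ is bounded and has a closed graph, so it is continuous. Sum pooling of a feature map $\phi$ is the case $F(x,y)=\|y-n\phi(x)\|^2$.

### 2.2 Universal latent dimension

**Definition 2 (Universal latent dimension).** Let $N_{\rm cvx}(n,d)$ be the least $N$ such that every continuous $f:\mathcal X_n\to\mathbb R$ has convex models of dimension $N$ with arbitrarily small error. Define $N_{\rm sv}(n,d)$ in the same way for single-valued models.

**Lemma 3.** If a convex model has error less than $\varepsilon$ on a continuous $f$, then so does a strongly convex model of the same dimension. In particular, $N_{\rm sv}\le N_{\rm cvx}$.

*Proof.* Add $\mu\|y\|^2$ to $F$, and let $y_\mu(X)$ be the new minimizer. Its norm is at most that of any point of $\Gamma(X)$. Suppose the error is at least $\varepsilon$ along a sequence $\mu_k\to0$, attained at $X_k$. Pass to a subsequence with $X_k\to X$ and $y_{\mu_k}(X_k)\to y$. By continuity, $y\in\Gamma(X)$ and $|\rho(y)-f(X)|\ge\varepsilon$, a contradiction. ∎

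Without convexity or uniqueness, the latent dimension is no constraint. The following is proved in Appendix A.

**Proposition 4.** Let $f:\mathcal X_n\to\mathbb R$ be continuous.

1. Some model with $N=1$ has error zero on $f$.
2. For every $\varepsilon>0$, there is a model with $N=1$ on which gradient descent from $0$ with unit step size stops, after a fixed number of steps, at a point $y$ with $|\rho(y)-f(X)|<\varepsilon$.

## 3 Uniqueness implies a linear latent dimension

In this section we show that a small latent space must confuse a set of coincident pairs with a set in which some pair has been pulled apart.

Let $m=\lfloor n/2\rfloor$. Let $o$ be the empty multiset if $n$ is even, and one fixed point if $n$ is odd. For $a,a'\in\mathcal X_m$, write $[a,a']=a+a'+o$. Then
$$E_{[a,a']}=\tfrac12E_{[a,a]}+\tfrac12E_{[a',a']}.\tag{1}$$
We repeatedly use the following fact: if several functions have the same unique minimizer, then so does every convex combination of them.

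**Lemma 5.** Let $\Sigma$ be a space with a continuous involution $s\mapsto-s$, and let $a:\Sigma\to\mathcal X_m$ be continuous. Let $A,B\subseteq\mathcal X_n$ satisfy $[a(s),a(s)]\in A$ and $[a(s),a(-s)]\in B$ for all $s$. Suppose that $f=1$ on $A$, that $f=-1$ on $B$, and that a single-valued model has error less than $1$ on $f$. Then $y(A)\cap y(B)=\emptyset$, and
$$g(s)=y([a(s),a(s)])-y([a(-s),a(-s)])$$
is a continuous odd map $\Sigma\to\mathbb R^N\setminus\{0\}$.

*Proof.* The decoder is positive on $y(A)$ and negative on $y(B)$. If $g(s)=0$, then (1) shows that the common minimizer also equals $y([a(s),a(-s)])$. It therefore lies in both $y(A)$ and $y(B)$, which is impossible. ∎

**Theorem 6.** There is a continuous $f:\mathcal X_n\to[-1,1]$ on which the error is at least $1$ for every single-valued model with $N<md$ and every convex model with $N\le md$. Hence
$$N_{\rm sv}(n,d)\ge d\lfloor n/2\rfloor,\qquad N_{\rm cvx}(n,d)\ge d\lfloor n/2\rfloor+1.$$

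Thus, below these dimensions, no model has smaller error on $f$ than the constant $0$.

*Proof.* Choose $m$ disjoint closed balls of radius $\varrho$, with centers $c_i$, in the half cube $\{x\in\Omega:x_1<1/2\}$. For $z=(z_1,\dots,z_m)$ in the unit ball $D$ of $\mathbb R^{md}$, let $a(z)=\{c_i+\varrho z_i\}_{i\le m}$. Let $a^\tau(z)$ be its translate by $(\tau/2,0,\dots,0)$. Define
$$A=\{[a(z),a(z)]:z\in D\},$$
$$B=\{[a^\tau(z),a^\tau(-z)]:(z,\tau)\in(\partial D\times[0,1])\cup(D\times\{1\})\}.$$
After removing $o$, a member of $A$ has even multiplicities and lies in the half cube. A member of $B$ either has a point of multiplicity one or lies outside the half cube. So $A$ and $B$ are disjoint compact sets. Let $f$ be continuous with values in $[-1,1]$, equal to $1$ on $A$ and to $-1$ on $B$.

If a single-valued model has error less than $1$, Lemma 5 gives an odd map $g:S^{md-1}\to\mathbb R^N\setminus\{0\}$. The Borsuk–Ulam theorem gives $N\ge md$.

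For a convex model with error less than $1$, Lemma 3 lets us assume strong convexity. Then
$$(1-\lambda)E_{[a(s),a(s)]}+\lambda E_{[a(-s),a(-s)]}$$
has a unique minimizer $y_\lambda(s)$, continuous in $(\lambda,s)$. For $\lambda\in[1/2,1]$ we have $y_\lambda(s)\ne y_0(s)$. Otherwise $y_{1/2}(s)=y_0(s)$, although these points lie in $y(B)$ and $y(A)$ respectively. So $g=y_0-y_1$ is homotopic in $\mathbb R^N\setminus\{0\}$ to
$$s\mapsto y([a(s),a(s)])-y([a(s),a(-s)]).$$

The first multiset contracts within $A$ by shrinking $s$ to $0$. The second contracts within $B$ by translating and then shrinking. Since $y(A)$ and $y(B)$ are disjoint, $g$ is null-homotopic in $\mathbb R^N\setminus\{0\}$. It therefore extends to a hemisphere of $S^{md}$, and by oddness to all of $S^{md}$. The Borsuk–Ulam theorem now gives $N\ge md+1$. ∎

**Example: Matching cost.** For even $n$, let $f(X)$ be the total length of a shortest perfect matching of $X$. It vanishes on $A$ and is bounded away from zero on the multisets $[a(s),a(-s)]$, $s\in\partial D$. By the same argument, single-valued or convex models with $N<nd/2$ cannot approximate it arbitrarily well.

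Interactions of bounded order do not remove the obstruction. In a potential of *order $k$*, the energy sums $F(x_{i_1},\dots,x_{i_k},y)$ over $k$-tuples of elements. The following is proved in Appendix B.

**Theorem 7.** Let $k<n$. Single-valued or convex potentials of order $k$ are universal only if
$$N\ge \frac{d\lfloor n/(k+1)\rfloor}{2^{k+1}-2}.$$

## 4 Convex potentials from elections

We now turn to upper bounds. Given a feature map $\phi$, write $\Phi(X)=\sum_{x\in X}\phi(x)$. An element $x$ that sees $\Phi(X)$ can subtract its own features, so it knows more about $X$ than the decoder does. We let the elements use this knowledge to vote on what $X$ is.

**Definition 8 (Election).** An *election with $K$ features* consists of a continuous $\phi:\Omega\to\mathbb R^K$, finitely many candidates $C_j\in\mathcal X_n$, and continuous weights $w_j:\Omega\times\mathbb R^K\to[0,\infty)$. On input $X$, candidate $j$ receives weight $\sum_{x\in X}w_j(x,\Phi(X))$.

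Given $\delta>0$, a candidate is *right* if $\operatorname{dist}(C_j,X)<\delta$, and *wrong* otherwise. The *margin* is the total right weight minus the total wrong weight. The election is *$\delta$-accurate* if the margin is positive for every $X$.

**Theorem 9.** If for every $\delta>0$ there is a $\delta$-accurate election with $K$ features, then $N_{\rm cvx}(n,d)\le K+1$.

*Proof.* The extra coordinate will compute a smoothed weighted median of the values $f(C_j)$. Rescale so that $|f|\le1/2$, and fix $\varepsilon<1/4$. Choose $\delta$ so that $\operatorname{dist}(X,X')<\delta$ implies $|f(X)-f(X')|<\varepsilon$, and take a $\delta$-accurate election.

*Smoothing.* The margin is lower semicontinuous in $X$, so it is at least some $c>0$. Approximate the $w_j$ on $\Omega\times\Phi(\mathcal X_n)$ by nonnegative smooth functions of compact support, and put $W_j(X,u)=\sum_{x\in X}w_j(x,u)$. If the approximation is close enough, there is an $r>0$ such that the margin computed from $W_j(X,u)$ is at least $c/2$ whenever $\|u-\Phi(X)\|\le r$.

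Let $W$ be an upper bound on $\sum_jW_j$. Let $\ell(z)=\sqrt{z^2+\sigma^2}$, with $\sigma>0$ so small that $\ell'(\varepsilon)\ge1-c/(8W)$. Since $\ell'$ is odd, increasing and bounded by $1$, for $\|u-\Phi(X)\|\le r$ we have
$$\pm\sum_jW_j(X,u)\,\ell'\big(f(X)\pm2\varepsilon-f(C_j)\big)\ge 3c/8.\tag{2}$$

*The potential.* Let $\chi$ be smooth, compactly supported and equal to $1$ on $[-2,2]$. Set
$$G(x,u,t)=\chi(t)\sum_jw_j(x,u)\,\ell(t-f(C_j))+R(t).$$
The first term is convex in $t$ on $[-2,2]$ and has bounded derivatives. We can therefore choose a smooth $R$ and a $\mu>0$ such that $|R'|\le c/(8n)$ on $[-1,1]$ and $\partial_t^2G\ge\mu$ everywhere. Let $L$ bound the norms of $\nabla_uG$, $\nabla_u^2G$ and $\partial_t\nabla_uG$. Define
$$F(x,(u,t))=\|u-n\phi(x)\|^2+\gamma\,G(x,u,t).$$
Its Hessian in $(u,t)$, evaluated in the direction $(a,b)$, is at least
$$(2-\gamma L)\|a\|^2-2\gamma L\|a\||b|+\gamma\mu b^2.$$
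This form is positive definite once $(2-\gamma L)\mu>\gamma L^2$. So $F$ is strongly convex for all small $\gamma>0$.

*The minimizer.* Stationarity in $u$ reads
$$2n(u-\Phi(X))+\gamma\sum_{x\in X}\nabla_uG(x,u,t)=0.$$
Hence $\|u-\Phi(X)\|\le\gamma L/2\le r$ for small $\gamma$. At this $u$, inequality (2) and the bound on $R'$ show that $\partial_tE_X$ is negative at $f(X)-2\varepsilon$ and positive at $f(X)+2\varepsilon$. The decoder $\rho(u,t)=t$ therefore has error at most $2\varepsilon$. ∎

The simplest elections are those in which some element can be sure of the answer.

**Corollary 10.** Suppose that for every $\delta>0$ there is a continuous $\phi:\Omega\to\mathbb R^K$ with the following property. Every $X$ has an element $x$ such that all $X'\ni x$ with $\Phi(X')=\Phi(X)$ satisfy $\operatorname{dist}(X,X')<\delta$. Then $N_{\rm cvx}(n,d)\le K+1$.

*Proof.* For each $C\in\mathcal X_n$, the set
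$$\{(x',\Phi(X')):x'\in X',\ \operatorname{dist}(X',C)\ge\delta\}$$
is compact. Let $w_C$ be the distance to it, or $1$ if it is empty. The candidate $C$ receives no weight when it is wrong. By hypothesis it receives positive weight on input $C$, and hence on a neighborhood of $C$. Finitely many such neighborhoods cover $\mathcal X_n$, so Theorem 9 applies. ∎

## 5 Vector-valued elements

Our features use staggered grids with rationally independent values, a device from the proof of the superposition theorem of Kolmogorov (1957). A grid is normally spoiled when one point falls between its cells. Here that point can subtract itself, so it takes two points to spoil a grid.

**Theorem 11.** $N_{\rm cvx}(n,d)\le nd+3$.

*Proof.* Fix $\delta>0$ and let $Q=\lfloor nd/2\rfloor+1$. Choose pairwise disjoint sets $Z_1,\dots,Z_Q\subset[0,1]$, each a finite union of open intervals, such that the components of $[0,1]\setminus Z_q$ have length less than $\delta$. Then $P_q=([0,1]\setminus Z_q)^d$ is a finite union of disjoint closed boxes.

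For each $q$ we use two features. The first is the distance to $P_q$. The second is a continuous function that is constant on each box of $P_q$, with these constants linearly independent over $\mathbb Q$.

A point lies outside $P_q$ for at most $d$ values of $q$. Since $2Q>nd$, for every $X$ there is a $q$ such that at most one point of $X$ lies outside $P_q$. Let $x$ be that point, or any point of $X$ if there is none.

Suppose $X'\ni x$ and $\Phi(X')=\Phi(X)$. The first feature shows that $X'-x$ lies in $P_q$. The second shows that $X'-x$ and $X-x$ have equally many points in each box. So $\operatorname{dist}(X,X')<\delta$, and Corollary 10 gives $N_{\rm cvx}\le2Q+1\le nd+3$. ∎

**Example: Pairs.** For $n=2$ and $\phi(x)=x$, each element recovers the other from $\Phi(X)$. Corollary 10 and Theorem 6 give $N_{\rm cvx}(2,d)=d+1$.

For large $n$ and $d$, the leading constant in Theorem 11 cannot be lowered in general. Let $d^*$ be the least power of two with $d^*\ge d$, and let $\alpha(m)$ be the number of ones in the binary expansion of $m$.

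**Theorem 12.** For $d\ge2$ and $m=\lfloor n/2\rfloor$,
$$N_{\rm cvx}(n,d)\ge N_{\rm sv}(n,d)\ge md+(m-\alpha(m))(d^*-d).$$
In particular, both dimensions equal $(1+o(1))\,nd$ as $n,j\to\infty$ with $d=2^j+1$.

We use two known facts; see Blagojević et al. (2016) for (ii) and Blagojević et al. (2021) for (i). Let $k\ge2$ be a power of two. Let $\mathcal C_k$ be the space of $k$-element subsets of $\mathbb R^d$, and let $\xi_k$ be the vector bundle over it whose fiber at $a$ is $\mathbb R^a$. Then:

- (i) Every class $z\in H^*(\mathcal C_k;\mathbb F_2)$ of positive degree satisfies $z^{d^*}=0$.
- (ii) The Stiefel–Whitney class $w_{k-1}(\xi_k)$ satisfies $w_{k-1}(\xi_k)^{d-1}\ne0$.

*Proof.* We combine Lemma 5 with the classical Stiefel–Whitney obstruction to immersions. Write $m$ as a sum of $\alpha(m)$ powers of two $k_i$. Realize $\mathcal C=\prod_i\mathcal C_{k_i}$ by placing the $i$th factor in its own open subcube of $\Omega$. Let $\xi=\bigoplus_i\xi_{k_i}$ and $T=\xi^{\oplus d}$. The bundle $T$ has rank $md$, and its fiber at $a$ consists of the maps $v:a\to\mathbb R^d$.

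By (i), $w(\xi)^{d^*}=1$. The dual class $\bar w(T)=w(T)^{-1}$ is therefore $w(\xi)^{d^*-d}$. Each $\xi_{k_i}$ has a trivial line summand. So in degree $r=(m-\alpha(m))(d^*-d)$,
$$\bar w_r(T)=\prod_iw_{k_i-1}(\xi_{k_i})^{d^*-d},$$
where a factor with $k_i=1$ equals $1$. As $d^*-d\le d-1$, this class is nonzero by (ii) and the Künneth formula. Restrict $T$ to a compact polyhedron in $\mathcal C$ on which the class remains nonzero.

Let $\Sigma$ be the unit sphere bundle of $T$, with involution $v\mapsto-v$. Map $s=(a,v)$ to $a(s)=\{x+\varrho v(x):x\in a\}$. For small $\varrho>0$, the multiset $a(s)+a(-s)$ always has a point of multiplicity one. So the compact sets $A=\{[a(s),a(s)]\}$ and $B=\{[a(s),a(-s)]\}$ are disjoint. If single-valued models of dimension $N$ are universal, Lemma 5 gives an odd map $\Sigma\to\mathbb R^N\setminus\{0\}$.

Let $t$ be the first Stiefel–Whitney class of the tautological line bundle on the projectivization of $T$. The odd map is a nowhere-zero section of $N$ copies of this line bundle, so $t^N=0$. Integration along the fiber sends $t^{md-1+r}$ to $\bar w_r(T)\ne0$. Hence $N\ge md+r$.

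For $d=2^j+1$ we have $d^*=2d-2$, and always $\alpha(m)\le\log_2n$. The last claim follows together with Theorem 11. ∎

## 6 Scalar-valued elements

For $d=1$, Theorem 11 does not improve on sum pooling, because half of its features serve only to check whether a grid is spoiled. We now drop those features and accept wrong votes. To limit the wrong weight, we keep the remaining features close to the power sums
$$p(X)=\Big(\sum_{x\in X}x^q\Big)_{q=1}^K.$$

**Lemma 13.** Let $K<n$ and $h=3(n-K-1)$. For every $\delta>0$ there is an $\eta\in(0,\delta)$ with the following property. If $\operatorname{dist}(X,C)\ge\delta$ and $\|p(X)-p(C)\|_\infty\le\eta$, then at most $h$ points of $X$ lie within $\eta$ of a point of $C$.

*Proof.* By compactness, it suffices to show that if $X\ne C$ and $p(X)=p(C)$, then at most $h$ points of $X$ lie in the support of $C$. Let
$$\Delta(t)=\#\{x\in X:x\le t\}-\#\{x\in C:x\le t\}.$$
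Integration by parts shows that this nonzero step function is orthogonal to all polynomials of degree less than $K$. It therefore changes sign at least $K$ times, and has at least $K+1$ maximal intervals of constant nonzero sign.

Split each jump of $\Delta$ into unit steps. A positive interval begins with a step from $0$ to $1$, and a negative interval ends with a step from $-1$ to $0$. So there are at least $K+1$ steps of these two kinds.

A location where $X$ has multiplicity $r\ge1$ supplies at most $r$ such steps. If it lies in the support of $C$, it supplies at most $\min(r-1,2)\le2r/3$. So if $h'$ points of $X$ lie in the support of $C$, then $K+1\le n-h'+2h'/3$. This gives $h'\le h$. ∎

**Theorem 14.** For $n\ge18$,
$$N_{\rm cvx}(n,1)\le\left\lfloor\frac{12n+17}{13}\right\rfloor<n.$$

*Proof.* Let $K=\lfloor(12n+4)/13\rfloor$, the least integer with $13K>12n-9$. With $h=3(n-K-1)$, this inequality reads
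$$4K>3(n+h).\tag{3}$$
Fix $\delta>0$ and take $\eta$ from Lemma 13. By Theorem 9, it suffices to build a $\delta$-accurate election with $K$ features.

*Features.* For each $q\le K$, choose finitely many open intervals, called *$q$-risers*. Their closures lie in $(0,1)$ and are pairwise disjoint, also across different $q$. The components of the complement of the $q$-risers in $[0,1]$ are the *$q$-treads*. Enclose the closure of each riser $I$ in an open interval $\hat I$, keeping all the $\hat I$ disjoint.

Take all treads and all $\hat I$ of length at most $\eta/(8nK)$. Take them also short enough that there are continuous functions $\phi_q$ such that:

- $|\phi_q(x)-x^q|\le\eta/(8n)$ on $[0,1]$;
- $\phi_q$ is constant on each $q$-tread;
- these constants are linearly independent over $\mathbb Q$.

Then $\|\Phi(X)-p(X)\|_\infty\le\eta/8$.

For a multiset $H$ of $q$-treads, let $v_q(H)$ be the sum of the values of $\phi_q$ on them, and let $C(H)$ be the multiset of their midpoints. By linear independence, $v_q$ is injective. Choose $\kappa>0$ so that, for each $q$, the values of $v_q$ on multisets of size at most $n$ are more than $2\kappa$ apart.

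Fix continuous $[0,1]$-valued cutoff functions as follows:

- $\beta(0)=1$, and $\beta$ vanishes outside $(-\kappa,\kappa)$.
- $\omega_I=1$ on $I$, and $\omega_I$ vanishes outside $\hat I$.
- $\chi_H=1$ on the treads in $H$, and $\chi_H$ vanishes at distance at least $\eta$ from the points of $C(H)$.
- $\zeta(z)=1$ for $\|z\|_\infty\le\eta/4$, and $\zeta(z)=0$ for $\|z\|_\infty\ge\eta/2$.

*Votes.* Let $\lambda=4/(n+h)$. Each coordinate $q$ generates two types of vote. In the first, an element supposes that it alone is on a $q$-riser. In the second, it supposes that no element is.

- **Type I.** For each $q$-riser $I$ and each multiset $H$ of $n-1$ $q$-treads, the candidate is $C(H)$ together with the midpoint of $I$. Its weight function is
$$\omega_I(x)\,\beta\big(u_q-\phi_q(x)-v_q(H)\big).$$
- **Type II.** For each multiset $H$ of $n$ $q$-treads, the candidate is $C(H)$. Its weight function is
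$$\lambda\,\chi_H(x)\,\beta\big(u_q-v_q(H)\big)\,\zeta\big(u-p(C(H))\big).$$

*Wrong weight.* Fix $X$, and let $r_q$ count its points in the enlarged $q$-risers. By disjointness, $\sum_qr_q\le n$.

By the choice of $\kappa$, each of these $r_q$ points casts Type I weight at most $1$ in coordinate $q$. The other points cast none.

Likewise, at most one Type II candidate $C(H)$ receives weight in coordinate $q$. If one does, then $\|p(X)-p(C(H))\|_\infty\le\eta/8+\eta/2$. If it is also wrong, Lemma 13 bounds its weight by $\lambda h$.

*Margin.* Let $M_q$ be the contribution of coordinate $q$ to the margin. There are three cases.

1. **No point lies in a $q$-riser.** Every Type I vote with positive weight identifies the true treads of the other points, so it is right. Let $H$ be the treads of $X$. Since $x^q$ is $K$-Lipschitz on $[0,1]$, we have $\|\Phi(X)-p(C(H))\|_\infty\le\eta/4$. The right candidate $C(H)$ thus receives weight $\lambda n$, and $M_q\ge\lambda n=4-\lambda h$.
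2. **Some point lies in a $q$-riser, and $r_q=1$.** All other points lie on $q$-treads. The point in the riser casts a right Type I vote of weight $1$, and no other Type I vote is cast. So $M_q\ge1-\lambda h$.
3. **Some point lies in a $q$-riser, and $r_q\ge2$.** The bounds on the wrong weight give $M_q\ge-r_q-\lambda h$.

In every case, $M_q\ge4-3r_q-\lambda h$. Summing over $q$ and using (3), we get
$$\sum_qM_q\ge K(4-\lambda h)-3n=\frac{4Kn}{n+h}-3n>0.\qquad∎$$

Sum pooling of $n$ scalars is not universal in any dimension below $n$ (Wagstaff et al., 2022). So for $n\ge18$, convex equilibrium aggregation is universal in dimensions where sum pooling is not.

## 7 Conclusions and future work

Equilibrium aggregation can be universal with a smaller latent space than sum pooling, even when its potential is strongly convex (Theorem 14). Under convexity or uniqueness, however, the dimension remains $\Theta(nd)$ (Theorems 6 and 11). This persists with interactions of any fixed order (Theorem 7).

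Several questions remain. We have not determined the leading constant for scalars, which lies between $1/2$ and $12/13$. We also do not know whether the conclusion $N_{\rm cvx}=(1+o(1))\,nd$ of Theorem 12 holds for all large $d$. Finally, our constructions place no limit on the complexity or condition number of the potential, and it is open how much of the saving survives when these are bounded.

## Appendix A: Proof of Proposition 4

*Part 1.* This is a continuous version of the observation that unrestricted elicitation can encode a vector in one real number (Frongillo and Kash, 2021).

Let $\pi:[0,1]\to\mathcal X_n$ be a continuous surjection, extended by constants to $\mathbb R$. Let $\psi(x)$ list the monomials of degree at most $n$, so that $\Psi(X)=\sum_{x\in X}\psi(x)$ is injective. Set
$$F(x,y)=\|\Psi(\pi(y))-n\psi(x)\|^2+\operatorname{dist}(y,[0,1])^2.$$
The minimizers of $E_X$ are exactly the $y\in[0,1]$ with $\pi(y)=X$. Take $\rho=f\circ\pi$.

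*Part 2.* We may assume $f>\varepsilon$. By the Stone–Weierstrass theorem, $f$ is uniformly within less than $\varepsilon$ of some
$$S_T=\sum_{j=1}^Tc_je^{\ell_j},\qquad \ell_j(X)=\sum_{x\in X}\psi_j(x),$$
with each $\psi_j$ continuous and real-valued. List the positive coefficients first, so that all partial sums $S_j$ are positive.

Set $\ell_{T+1}=0$, $z_0=0$ and $z_j=\log S_j-\ell_{j+1}$. Then $z_1=\log c_1+\ell_1-\ell_2$, and for $j\ge2$,
$$z_j=\log(e^{z_{j-1}}+c_j)+\ell_j-\ell_{j+1}.$$
Add constants to $z_1,\dots,z_T$ so that the compact ranges $I_0,\dots,I_T$ of $z_0,\dots,z_T$ are disjoint. Each update has the form $z_j=\sum_{x\in X}g_j(x,z_{j-1})$, with $g_j$ continuous on $\Omega\times I_{j-1}$.

Choose a continuous $V(x,y)$ equal to $y/n-g_j(x,y)$ for $y\in I_{j-1}$, to $0$ for $y\in I_T$, and to $y$ for large $|y|$. Let $F(x,y)=\int_0^yV(x,t)\,dt$. Gradient descent visits $z_0,\dots,z_T$ and stops. The decoder recovers $S_T$ from $z_T$. ∎

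## Appendix B: Proof of Theorem 7

Lemma 3 applies unchanged to potentials of order $k$, so we may assume a single-valued model. Let $b=\lfloor n/(k+1)\rfloor$, and suppose $(2^{k+1}-2)N<bd$.

Form $k+1$ blocks of $b$ points, with each point in its own ball, and fix the remaining points elsewhere. As in the proof of Theorem 6, this gives a continuous injection $X(z_0,\dots,z_k)$, where each $z_i$ ranges over the unit ball of $\mathbb R^{bd}$.

Identify $\mathbb R^{bd}$ with the real polynomials of degree less than $bd$. For $1\le i\le k$, let $n_i=2^iN$, and let $S^{n_i}$ be the set of polynomials of degree at most $n_i$ and unit norm. For $s\in\prod_iS^{n_i}$, let $s_0$ be the product $s_1\cdots s_k$, normalized to unit norm. It is well defined, since the product is nonzero and has degree at most $\sum_in_i<bd$.

The compact sets $A=\{X(s_0,s)\}$ and $B=\{X(-s_0,s)\}$ are disjoint. It suffices to show that $y(A)$ meets $y(B)$, for then a target equal to $1$ on $A$ and $-1$ on $B$ cannot be approximated. Define
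$$g(s)=\big(y(X(s_0,s)),\ y(X(-s_0,s))\big)\in\mathbb R^{2N}.$$

We apply the Borsuk–Ulam argument for products of spheres (Fadell and Husseini, 1988). For nonempty $J\subseteq\{1,\dots,k\}$, the function
$$\hat g_J(s)=\sum_{\epsilon\in\{\pm1\}^k}\Big(\prod_{i\in J}\epsilon_i\Big)\,g(\epsilon_1s_1,\dots,\epsilon_ks_k)$$
is a section of $2N$ copies of a line bundle over $\prod_i\mathbb{RP}^{n_i}$. This line bundle has first Stiefel–Whitney class $\sum_{i\in J}t_i$ in the cohomology ring $\mathbb F_2[t_1,\dots,t_k]/(t_1^{n_1+1},\dots,t_k^{n_k+1})$.

The direct sum of all these bundles has top class
$$\prod_J\Big(\sum_{i\in J}t_i\Big)^{2N}.$$
In the lexicographic order with $t_k>\dots>t_1$, its leading monomial is $\prod_it_i^{n_i}$, with coefficient $1$. So the class is nonzero, and the $\hat g_J$ have a common zero $s$. By Fourier inversion, $g$ is constant over all sign changes of $s$.

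Consider the multisets $X_\epsilon=X(\epsilon_0s_0,\dots,\epsilon_ks_k)$ for $\epsilon\in\{\pm1\}^{k+1}$. Those with $\prod_i\epsilon_i=1$ share a minimizer $y^+\in y(A)$, and the others share a minimizer $y^-\in y(B)$. Each term of the energy misses at least one of the $k+1$ blocks, so
$$\sum_{\prod_i\epsilon_i=1}E_{X_\epsilon}=\sum_{\prod_i\epsilon_i=-1}E_{X_\epsilon}.$$
The left side has unique minimizer $y^+$, and the right side has unique minimizer $y^-$. Hence $y^+=y^-$. ∎
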